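# Explanations and Shields: A Shorter Proof of the Abductive Criterion for Privacy Leakage

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision can reveal a private fact about the person who receives it. Sonna, Grastien and Benn (2025) showed that such leakage is absent exactly when the decision has a *Potentially Applicable Explanation* (PAE) that omits the sensitive literal. We give a shorter, self-contained proof. The PAEs that omit the literal are the minimal members of a finite family of terms, and the individuals who witness the absence of leakage are the maximal members of the same family. One kind therefore exists exactly when the other does. The argument covers arbitrary decision functions and subset-minimal explanations, and it closes a small gap in the original proof.

## 1 Introduction

Automated decisions often depend on both public and confidential data. Someone who sees the public data and the outcome may be able to deduce a confidential fact, such as an illness. An audit should detect when this happens, and should give a readable justification when it does not.

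Sonna, Grastien and Benn (2025) base such audits on abductive explanations. Their main theorem (Theorem 1 in their paper) equates two conditions. The first is that some individual without the sensitive literal looks the same to the observer. The second is that some explanation without that literal fits what the observer sees. Their proof converts each kind of object into the other. Can one argument replace both conversions?

After fixing notation in Section 3, we answer this question in three steps:

1. We prove the full theorem by exhibiting the two kinds of object as the extremes of one ordered set (Section 4).
2. We recover the accompanying results on whole decision processes (Section 5).
3. We compare the proof with the earlier arguments and identify where it uses feature independence (Section 6).

## 2 Background

Abductive explanations are prime implicants (Quine 1952) applied to classifiers (Shih, Choi and Darwiche 2018; Ignatiev, Narodytska and Marques-Silva 2019). Two facts are standard in that literature: a complete instance suffices for its own decision, and adding literals preserves sufficiency. Darwiche and Hirth (2020, Theorem 4) proved a close predecessor of the leakage criterion, namely that a decision is biased exactly when each of its explanations mentions a protected feature. They too argue the two directions separately.

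The criterion is also an instance of the classical hitting-set duality between implicants and implicates, surveyed by Marques-Silva (2022). In one form, this says that a non-tautological clause follows from a Boolean function exactly when it shares a literal with every prime implicant. Leakage means that the clause "this open profile implies the sensitive literal" follows from the decision. Invoking the duality would only move the work elsewhere, so we do not use it.

The framework, the results, the running example and the word "shield" come from Sonna et al. Our contribution is the proof of Theorem 1.

## 3 Preliminaries and Description of the Framework

### 3.1 Notation

- $V$ is a finite set of Boolean features, partitioned into *open* features $V_O$ and *private* features $V_P$.
- The *sensitive literal* $\ell$ is one of the two literals of a feature $s\in V_P$.
- A *term* is a set of literals with at most one literal per feature. Its restriction to $V_O$ is written $t_O$.
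- An *individual* $x$ is a term with a literal $x[v]$ for every feature $v$. The set of all individuals is $X$.
- The *decision process* is any function $\Delta:X\to\mathcal D$, where $\mathcal D$ is any set of outcomes.
- A term $t$ *forces* $d\in\mathcal D$ if $\Delta(y)=d$ for every individual $y\supseteq t$. Thus forcing passes to larger terms, and an individual $y$ forces $d$ exactly when $\Delta(y)=d$.
- An *abductive explanation* of $d$ is a term that forces $d$ and has no proper subset that does so.

### 3.2 Access Levels and Assumptions

The observer sees the open profile $x_O$ and the outcome $\Delta(x)$. The auditor has access to $\Delta$. As in the original framework, features are independent, so every combination of values is an individual.

## 4 Privacy Leakage Audit at the Individual Level

### 4.1 Running Example

**Example 1** (Sonna et al.). A tutor may be experienced ($E$), a PhD student ($D$), sick ($S$), or working extra hours ($H$). Only $E$ and $D$ are open, and $\ell=S$. A supplement is paid according to
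$$\Delta=(D\land(E\lor H))\lor S .$$
Both $\textit{Tata}=\{E,\neg D,S,H\}$ and $\textit{Tete}=\{\neg E,D,S,\neg H\}$ are paid. Only sickness can account for Tata's payment. Tete, however, looks exactly like the healthy tutor $\textit{Tutu}=\{\neg E,D,\neg S,H\}$.

### 4.2 Formal Definitions

**Definition 1 (Shield and leakage).** A *shield* for an individual $x$ is an individual $y$ such that
$$\Delta(y)=\Delta(x),\qquad y_O=x_O,\qquad \ell\notin y. \tag{1}$$
There is *no leakage for $x$* if $x$ has a shield.

Taking $\ell=x[s]$ gives Definition 3 of Sonna et al. If $\ell\notin x$, then $x$ is its own shield, which agrees with their exempting such individuals from the audit.

**Definition 2 (PAE and LPPAE).** A *Potentially Applicable Explanation* for $x$ is an abductive explanation $t$ of $\Delta(x)$ with $t_O\subseteq x_O$. It is *leakage-protected* (an LPPAE) if $\ell\notin t$.

Only the literal $\ell$ is excluded. An LPPAE may contain $\neg\ell$.

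### 4.3 The Main Theorem

**Theorem 1** (Sonna, Grastien and Benn). *An individual $x$ has a PAE that omits the sensitive literal if and only if there is no leakage for $x$.*

**Proof.** Order by inclusion the family $\mathcal F$ of all terms $t$ such that
$$t\text{ forces }\Delta(x),\qquad t_O\subseteq x_O,\qquad \ell\notin t. \tag{2}$$

*The minimal members are the LPPAEs.* The last two conditions pass to subsets, so a member is minimal exactly when no proper subset forces $\Delta(x)$.

*The maximal members are the shields.* If a member leaves a feature $v$ unassigned, then adding $\neg\ell$ (if $v=s$) or $x[v]$ (otherwise) preserves (2). So the maximal members are the individuals satisfying (2), and for an individual, (2) is (1).

A finite family has a minimal member if and only if it has a maximal one. ∎

Sonna et al. sometimes use "explanation" without requiring minimality. Under that reading the LPPAEs are all the members of $\mathcal F$. The proof covers this version too, since $\mathcal F$ has a maximal member exactly when it is nonempty.

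Their two corollaries on individual decisions follow together.

**Corollary 1.** *If there is leakage for $x$, then every explanation $t\subseteq x$ of $\Delta(x)$ contains $\ell$. In particular, if some such explanation uses only open features, then $x$ has an LPPAE and there is no leakage for $x$.*

**Proof.** An explanation $t\subseteq x$ of $\Delta(x)$ that omits $\ell$ is an LPPAE, so Theorem 1 applies. ∎

**Example 2.** For Tete, the family $\mathcal F$ consists of the four terms $t$ with
$$\{D,H\}\subseteq t\subseteq\{\neg E,D,\neg S,H\}.$$
Its least member is the LPPAE $D\land H$, and its greatest member is the shield Tutu. For Tata, every term meeting the last two conditions of (2) is consistent with $\neg D\land\neg S$, and so cannot force payment. The family is empty and the decision leaks.

## 5 Privacy Leakage Audit of a Decision Process

A decision process *leaks* if there is leakage for some individual. For completeness, we include the two results of Sonna et al. at this level. Neither is needed for Theorem 1, and the reduction below is theirs.

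### 5.1 Computational Complexity

**Proposition 1.** *Deciding whether a decision process given by a Boolean circuit leaks is $\Sigma_2^{\mathrm P}$-complete.*

**Proof.** The process leaks exactly when there is an $x$ such that every $y$ violates (1). Since (1) can be checked in polynomial time, the problem is in $\Sigma_2^{\mathrm P}$.

Deciding the truth of $\exists Y\,\forall Z\,\varphi(Y,Z)$, for propositional $\varphi$, is $\Sigma_2^{\mathrm P}$-complete (Stockmeyer 1976; Wrathall 1976). Given such a formula, take a new variable $s$ and put
$$V_O=Y,\qquad V_P=Z\cup\{s\},\qquad \ell=s,\qquad \Delta=s\lor\neg\varphi .$$
Individuals containing $\neg s$ shield themselves. An individual containing $s$, with open profile $a$, receives a positive decision. Its shields are the individuals $(a,b,\neg s)$ for which $\varphi(a,b)$ is false. Hence $\Delta$ leaks exactly when some $a$ satisfies $\varphi(a,b)$ for all $b$. ∎

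### 5.2 From Individuals to Groups

**Theorem 2.** *Individuals with the same open profile and the same outcome have the same LPPAEs.*

**Proof.** The conditions (2) depend on $x$ only through $x_O$ and $\Delta(x)$. ∎

## 6 Discussion

### 6.1 Comparison with Earlier Arguments

The original proof has two parts. One builds an individual from an explanation and must check the three conditions for a shield. The other selects an explanation of a shield, taking its existence as known, and must check the three conditions for an LPPAE. A proof through hitting-set duality needs the same two implications to establish the duality, followed by a translation into the language of leakage.

Our proof observes that the two lists of conditions are the same list, (2). Neither implication then needs its own argument, and the existence of a minimal explanation comes from the same sentence as the existence of a shield. The theorem is elementary and its original proof was already short, so the saving is modest. Removing and adding literals remain the underlying operations, but they now appear only as closure properties of one family.

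The proof also closes a gap. The original forward direction changes $x$ only on the private features where it disagrees with the explanation. In Example 1, take $x=\{E,D,S,H\}$ and the LPPAE $\{E,D\}$. That construction returns $x$ itself, which contains $S$ and is not a shield. It can be repaired by also flipping $s$ whenever the explanation does not mention it, and the comparison above is with this repaired version. In our proof, every maximal member assigns $s$ and omits $\ell$.

### 6.2 Limitations and Future Work

Boolean domains are not essential. For finite domains, with literals of the form $v=a$ and at least two values for $s$, the proof applies after replacing $\neg\ell$ by any other literal of $s$.

Independence is essential. We use it when we treat a term that assigns every feature as an individual. To see that it cannot be dropped, let $v$ be open, allow only individuals satisfying $v\leftrightarrow s$, and take $\Delta=v$ and $\ell=s$. Then $\{v\}$ is an LPPAE for $\{v,s\}$, although no admissible shield exists. Cooper and Bousdira (2026) describe a similar loss of witnesses for fairness under constraints. Auditing dependent features therefore requires a different definition of an LPPAE.

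## 7 Conclusion

Leakage-protected explanations and shields are the minimal and maximal terms satisfying the same three conditions. This gives the criterion of Sonna, Grastien and Benn directly from the definitions: each exists precisely when those conditions can be met.
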